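# A CONJUGATE RESIDUAL (CR)-TYPE METHOD FOR GRADIENT RELATED DIRECTIONS AT EVERY TRUNCATION OF AN INDEFINITE NEWTON EQUATION

Claude

*Autonomous unpublished manuscript*

Let $A$ be a possibly indefinite Hessian, $b\ne0$ the negative gradient, and $B=(A^2+\sigma^2I)^{1/2}$, where either $\sigma>0$, or $\sigma=0$ and $A$ is nonsingular. We introduce algorithm CR_Abs, which reweights the conjugate residual directions by means of one running scalar. It uses one product with $A$ per step and a fixed number of vectors, with no pivot test or eigenvalue estimate. In exact arithmetic, every iterate $d_k$ satisfies $d_k^TBd_k\le b^Td_k$. For the quadratic model with Hessian $B$, it secures at least half of the largest decrease that can be guaranteed from the same $k$ products. The last iterate lies within $45^\circ$ of $B^{-1}b$ in the metric of $B$.

For $\sigma=0$, the associated truncated Newton direction (algorithm TN_Abs) is gradient related with constants $1/\|A\|$ and $\|A^{-1}\|$. These are the best possible for a scheme that reproduces Newton's direction in the positive definite case. The results correct and strengthen the main theorem of Fasano (2004).

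*Keywords:* Large-scale unconstrained optimization; Truncated Newton methods; Gradient related directions; Krylov subspace methods

*AMS Subject Classification:* 90C30, 65F10

## 1 INTRODUCTION

We study the computation of search directions for the problem

$$\min_{y\in\mathbb R^n}f(y),\tag{1}$$

where $f$ is twice continuously differentiable and possibly nonconvex, and $n$ is large. At the point $y_h$, a truncated Newton method applies some steps of a Krylov method to

$$Ax=b,\qquad A=\nabla^2f(y_h),\quad b=-\nabla f(y_h)\ne0.\tag{2}$$

It then extracts a direction $\tilde d_h$ and finds $y_{h+1}=y_h+\alpha_h\tilde d_h$ by a linesearch. The usual convergence theory asks that the directions be *gradient related*, in the sense that

$$b^T\tilde d_h\ge C_1\|b\|^{\nu_1},\qquad \|\tilde d_h\|\le C_2\|b\|^{\nu_2},\tag{3}$$

with positive constants and exponents independent of $h$. Two issues arise.

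- The inner iteration may be interrupted at any step, so the bounds should hold for every truncation.
- The vector $b$ itself satisfies (3). Hence (3) alone does not show that the products with $A$ have been put to any use.

To address the second issue, fix $\sigma\ge0$ and define

$$B=(A^2+\sigma^2I)^{1/2},\qquad m_A(d)=b^Td-\tfrac12d^TBd.\tag{4}$$

**We assume throughout that $\sigma>0$ or that $A$ is nonsingular**, so that $B$ is positive definite. Since $B-A$ is positive semidefinite, $m_A(d)$ is a lower bound for the decrease of the second-order Taylor model. Its maximizer $B^{-1}b$ is known as the saddle-free Newton direction [6], regularized when $\sigma>0$ [20]. In the metric of $B$, the angle $\Theta(d)$ between $d$ and this maximizer is given by

$$\cos\Theta(d)=\frac{b^Td}{(d^TBd)^{1/2}(b^TB^{-1}b)^{1/2}}.\tag{5}$$

Let us review the available approaches, writing $\lambda_m$ and $\lambda_M$ for the smallest and largest moduli of the eigenvalues of $A$. Dembo and Steihaug [7] stop the conjugate gradient (CG) method when it meets insufficient curvature. Recent methods based on CG or MINRES also end the inner iteration on detecting such curvature [14,18,22]. Grippo, Lampariello and Lucidi [11] continue, and reverse the steps of negative curvature. Fasano [9] adds planar steps in order to pass small pivots. His main result [9, Theorem 5.1] asserts (3) for uniformly nonsingular Hessians, with $\nu_1=2$, $\nu_2=1$ and

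$$C_1=\frac{\lambda_m}{\lambda_M^2},\qquad C_2=2n\max\left\{\frac2\varepsilon,\frac{\lambda_M}{2\lambda_m^2}\right\},\tag{6}$$

where $\varepsilon$ is a pivot threshold. That statement needs a correction, because its direction can vanish (see Section 6). Gradient related directions were later obtained from other planar steps [10] and from a modified Bunch–Kaufman factorization [3]. Another approach alters the Lanczos matrix as it is generated, using curvature thresholds [1,15]. For none of these schemes do we know a bound that keeps $\Theta$ away from $90^\circ$ independently of the spectrum.

One may also approximate $B^{-1}b$ by the Lanczos method for matrix functions [20]. This requires storing the Krylov basis or generating it twice. The low-memory variants in [4,5,12] restart the process or keep vectors for each pole of a rational approximation. Moreover, a truncated Lanczos approximation can be too long by an arbitrary factor (Section 6).

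We replace the planar recurrence by a weighted conjugate residual recurrence, and prove the following in exact arithmetic.

- Every iterate satisfies $d_k^TBd_k\le b^Td_k$. For every $A$, $b$ and $k$, it secures at least half of the largest value of the model (4) that can be guaranteed from the $k$ products computed. At termination $\Theta(d_k)\le45^\circ$ (Theorem 5.1, our main result).
- For $\sigma=0$, a final selection among three vectors replaces (6) by $C_1=1/\lambda_M$ and $C_2=1/\lambda_m$. At termination it returns Newton's direction if $A$ is positive definite (Theorem 5.2).
- With $\sigma>0$, singular Hessians are allowed (Theorem 5.1 and Corollary 5.3).

We also show that reversing CG steps cannot give such bounds (Theorem 6.1).

The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_M^2=x^TMx$. The semidefinite order is $\preceq$. We put $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. The extreme eigenvalues of $B$ are $\mu_m=(\lambda_m^2+\sigma^2)^{1/2}$ and $\mu_M=(\lambda_M^2+\sigma^2)^{1/2}$.

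Section 2 presents the algorithm and Section 3 its basic properties. Section 4 treats the loss of conjugacy. Section 5 contains the main results, and Section 6 compares them with earlier directions. One proof is deferred to the Appendix.

## 2 WEIGHTED CR ALGORITHM: PRELIMINARIES

For $t>0$ let $s_t=(t^2+\sigma^2)^{-1/2}$, and define the nondecreasing function

$$\psi(\tau)=\frac1\pi\int_0^\infty\min\{\tau^2,s_t^2\}\,dt.\tag{7}$$

Splitting the integral at $s_t=\tau$ gives $\psi(\tau)=2\tau/\pi$ if $\sigma=0$. If $\sigma>0$, it gives

$$\psi(\tau)=\frac{\vartheta+\sin\vartheta\cos\vartheta}{\pi\sigma},\qquad \vartheta=\arcsin\min\{1,\sigma\tau\},$$

and in particular $\psi(\infty)=1/(2\sigma)$.

**Algorithm CR_Abs**

**step 0:** Set $x_0=d_0=q_0=w_0=0$, $r_0=b$, $\tau_0=0$, $k=1$.

**step $k$:** If $k=1$, set $p_1=b$ and $a_1=Ab$. Otherwise compute $v=Aw_{k-1}$ and

$$\begin{aligned}p_k&=w_{k-1}-(v^Tw_{k-1})q_{k-1}-(v^Tw_{k-2})q_{k-2},\\ a_k&=v-(v^Tw_{k-1})w_{k-1}-(v^Tw_{k-2})w_{k-2}.\end{aligned}$$

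With the convention $\tau_k=\infty$ if $a_k=0$, set

$$\tau_k^2=\tau_{k-1}^2+\frac{\|p_k\|^2}{\|a_k\|^2},\qquad d_k=d_{k-1}+\big[\psi(\tau_k)-\psi(\tau_{k-1})\big]\frac{p_k^Tb}{\|p_k\|^2}\,p_k.\tag{8}$$

- **Singular step** ($a_k=0$): set $x_k=x_{k-1}$, $r_k=r_{k-1}$ and STOP.
- **Regular step** ($a_k\ne0$): set
$$q_k=\frac{p_k}{\|a_k\|},\quad w_k=\frac{a_k}{\|a_k\|},\quad\phi_k=w_k^Tb,\quad x_k=x_{k-1}+\phi_kq_k,\quad r_k=r_{k-1}-\phi_kw_k.$$
If $r_k=0$, STOP. Otherwise increase $k$ by one and repeat **step $k$**.

Without (8), this is the classical three-term (Orthodir) form of the conjugate residual method [19,21], and $x_k$ is the MINRES iterate [16]. Our addition is (8). For $\sigma=0$ it reads

$$d_k=\frac2\pi\sum_{j\le k}\frac{q_j^Tb}{\tau_{j-1}+\tau_j}\,q_j,\qquad \tau_j^2=\sum_{i\le j}\|q_i\|^2.\tag{9}$$

The division by the root of a running sum of squares is reminiscent of AdaGrad [8].

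For the analysis, given $0<s<\infty$, let

$$M_s=A^2+s^{-2}I,\qquad G_k(s)=\sum_{j\le k}\big[\min\{s^2,\tau_j^2\}-\min\{s^2,\tau_{j-1}^2\}\big]\frac{p_jp_j^T}{\|p_j\|^2}.\tag{10}$$

Since $M_{s_t}=B^2+t^2I$, diagonalization of $B$ and relations (7), (8) give

$$B^{-1}=\frac2\pi\int_0^\infty M_{s_t}^{-1}\,dt,\qquad d_k=H_kb,\qquad H_k=\frac1\pi\int_0^\infty G_k(s_t)\,dt.\tag{11}$$

We shall compare the two integrands for each $t$.

The idea of matching $s$ with the step at which a Frobenius norm reaches $s$ comes from spectral theory. There it yields two-sided estimates for scalar Weyl functions [13,17]. Here we need estimates for vectors and for truncated iterations, and we prove them directly.

## 3 CONVERGENCE PROPERTIES

The first theorem collects standard facts, with a proof for completeness.

**THEOREM 3.1** *Algorithm CR_Abs stops at a step $\ell\le n$, and $A\mathcal K_\ell\subseteq\mathcal K_\ell$. For $k\le\ell$:*

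(a) *$a_k=Ap_k$, and both $\{p_1,\dots,p_k\}$ and $\{b,w_1,\dots,w_{k-1}\}$ are bases of $\mathcal K_k$;*

(b) *$r_k=b-Ax_k$ is orthogonal to $A\mathcal K_k$;*

(c) *at a regular step, $w_1,\dots,w_k$ form an orthonormal basis of $A\mathcal K_k$; at a singular step, $p_k$ is a multiple of $r_{k-1}$.*

*Proof* We use induction, the assertions (a)–(c) being clear for $k=1$. If step $k>1$ is reached, then $r_{k-1}\ne0$, and

$$\mathcal K_k=\operatorname{span}\{b\}+A\mathcal K_{k-1}=\operatorname{span}\{r_{k-1}\}\oplus\operatorname{span}\{w_1,\dots,w_{k-1}\}\tag{12}$$

is an orthogonal sum of dimension $k$. Thus $w_{k-1}$, and hence $p_k$, belongs to $\mathcal K_k\setminus\mathcal K_{k-1}$. As $w_j=Aq_j$, we obtain (a).

The vector $a_k$ is orthogonal to $w_{k-1}$ and $w_{k-2}$ by construction. For $i\le k-3$ we have $w_i^Ta_k=(Aw_i)^Tw_{k-1}=0$, because $Aw_i\in A\mathcal K_{i+1}$. This proves (b) and (c) at a regular step. At a singular step, $A\mathcal K_k=A\mathcal K_{k-1}\subseteq\mathcal K_k$, which gives (b). Also $p_k^Tw_i=a_k^Tq_i=0$ for $i<k$, so (12) gives (c).

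Finally, if $r_k=0$, then $\mathcal K_k\subseteq A\mathcal K_k$ by (a), and the two spaces coincide. The bound $\ell\le n$ follows from (a). ■

Put $\rho_k=\|r_k\|$. If step $k$ is regular, put also

$$Q_k=(q_1\cdots q_k),\qquad W_k=AQ_k,\qquad \xi_k=\|Q_k^Tb\|,$$

and let $\xi_0=0$. Note that $\tau_k=\|Q_k\|_F$ and $\rho_{k-1}^2-\rho_k^2=\phi_k^2$. The following identity explains the choice of $\tau_k$.

**THEOREM 3.2** *If $k=0$ or step $k$ is regular, then*

$$\xi_k^2=\|x_k\|^2+\tau_k^2\rho_k^2.\tag{13}$$

*Proof* Let $k\ge1$, omit the subscript $k$, and let $\phi=W^Tb$, so that $b=r+W\phi$ and $x=Q\phi$. By Theorem 3.1(a),

$$Q=bc^T+WN$$

for a vector $c$ and a strictly upper triangular matrix $N$. Hence $Q=rc^T+WS$, where $S=N+\phi c^T$. Since $W^Tr=0$ and $W^TW=I$, the matrix $S=W^TQ=Q^TAQ$ is symmetric. Therefore

$$\xi^2=\|\rho^2c+S\phi\|^2,\qquad \|x\|^2=\rho^2(c^T\phi)^2+\|S\phi\|^2,\qquad \tau^2=\rho^2\|c\|^2+\operatorname{tr}S^2.$$

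It follows that

$$\|x\|^2+\tau^2\rho^2-\xi^2=\rho^2\big[\operatorname{tr}S^2-2c^TS\phi+(c^T\phi)^2\big]=\rho^2\operatorname{tr}N^2=0.\qquad■$$

If $A$ is nonsingular, all steps are regular and $Q_k^Tb=W_k^TA^{-1}b$. In that case

$$\|x_k\|\le\xi_k\le\|A^{-1}b\|.\tag{14}$$

We also need an elementary inequality, valid for every symmetric $A$ and all vectors $c,x$:

$$c^TM_s^{-1}c\le\|x\|^2+s^2\|c-Ax\|^2.\tag{15}$$

To verify it, let $z=M_s^{-1}c$. Then $z^TM_sz=c^Tz$, while

$$2c^Tz=2x^TAz+2(c-Ax)^Tz\le\|x\|^2+s^2\|c-Ax\|^2+z^TM_sz.$$

**THEOREM 3.3** *Let $1\le k\le\ell$ and $0<s<\infty$.*

(a) *If $s\le\tau_k$, there is $x\in\mathcal K_k$ with*

$$b^TM_s^{-1}b\le\|x\|^2+s^2\|b-Ax\|^2\le b^TG_k(s)b.\tag{16}$$

(b) *If $s>\tau_k$, then $b^TG_k(s)b=\xi_k^2$.*

(c) *In both cases,*

$$b^TG_k(s)b\ge b^TM_s^{-1}b-\min_{z\in\mathcal K_k}\|M_s^{-1}b-z\|_{M_s}^2.$$

*Proof* (a) The first inequality is (15). Write $E(x)=\|x\|^2+s^2\|b-Ax\|^2$. If $i=0$ or step $i$ is regular, (13) gives

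$$E(x_i)=\xi_i^2+(s^2-\tau_i^2)\rho_i^2.\tag{17}$$

Choose $j\le k$ with $\tau_{j-1}<s\le\tau_j$. If step $j$ is singular, then $(p_j^Tb)^2/\|p_j\|^2=\rho_{j-1}^2$ by Theorem 3.1. Thus $b^TG_k(s)b=E(x_{j-1})$, and we take $x=x_{j-1}$.

If step $j$ is regular, write $s^2=\tau_{j-1}^2+\eta\|q_j\|^2$ with $0<\eta\le1$. Then

$$b^TG_k(s)b=(1-\eta)\xi_{j-1}^2+\eta\xi_j^2.$$

Take $x=(1-\eta)x_{j-1}+\eta x_j$. Since $E$ is quadratic and $x_j-x_{j-1}=\phi_jq_j$, relation (17) yields

$$\begin{aligned}E(x)&=(1-\eta)E(x_{j-1})+\eta E(x_j)-\eta(1-\eta)\phi_j^2(\|q_j\|^2+s^2)\\&=b^TG_k(s)b+\eta(1-\eta)\big[\|q_j\|^2(\rho_{j-1}^2-\rho_j^2)-\phi_j^2(\|q_j\|^2+s^2)\big]\\&=b^TG_k(s)b-\eta(1-\eta)\phi_j^2s^2.\end{aligned}$$

(b) Here $\tau_k$ is finite, so the first $k$ steps are regular and $G_k(s)=Q_kQ_k^T$.

(c) For $s\le\tau_k$ use (a). For $s>\tau_k$, the right-hand side equals

$$\max_{z\in\mathcal K_k}\{2b^Tz-z^TM_sz\}\le\max_u\{2b^TQ_ku-\|u\|^2\}=\xi_k^2.\qquad■$$

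## 4 LOSS OF CONJUGACY IN ALGORITHM CR_ABS

As observed in [9, Section 5], the descent argument for the planar method depends on relations that can fail when conjugacy is lost. We now bound the direction (8) without assuming that the recurrence for $p_j$ and $a_j$ is accurate.

**THEOREM 4.1** *Let $p_1=b$ and $a_1=Ab$, and let $p_j,a_j$, $2\le j\le k$, be arbitrary. Assume that all these vectors are nonzero, except that $a_k=0$ is allowed if $Ap_k=0$. Define $\tau_j$ and $d_j$ by (8). Let $Q$ have the columns $p_j/\|a_j\|$ for $a_j\ne0$, and set $\chi=\max\{1,\|AQ\|\}$. Then*

$$b^Td_k\ge\frac{\|b\|^2}{2\mu_M},\qquad d_k^TBd_k\le\chi\,b^Td_k,\qquad\|d_k\|\le\frac{\chi\|b\|}{\mu_m}.\tag{18}$$

*If $\sigma>0$, then also $\|d_k\|\le\|b\|/(2\sigma)$, whatever the value of $\chi$.*

*Proof* Each update in (8) makes a nonnegative contribution to $b^Td_k$. Hence $b^Td_k\ge\psi(\tau_1)\|b\|^2$. Since $\tau_1^{-2}\le\lambda_M^2$, we have $\min\{\tau_1^2,s_t^2\}\ge(\mu_M^2+t^2)^{-1}$. By (7), $\psi(\tau_1)\ge1/(2\mu_M)$, which proves the first inequality.

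Formulas (10) and (11) still apply. Factor $G_k(s)=ZZ^T$, with one column for each term of (10). If $a_j\ne0$, column $j$ is $p_j/\|a_j\|$ multiplied by a number in $[0,1]$. If $a_j=0$, it lies in the kernel of $A$. Consequently

$$\|AZ\|\le\chi,\qquad\|Z\|^2\le\|Z\|_F^2=\min\{s^2,\tau_k^2\}\le s^2.$$

Thus $Z^T(\chi^{-2}A^2+s^{-2}I)Z\preceq2I$. A matrix and its transpose have the same norm, so this is equivalent to

$$G_k(s)\preceq2(\chi^{-2}A^2+s^{-2}I)^{-1}.$$

Setting $s=s_t$ and integrating, we get

$$0\preceq H_k\preceq(\chi^{-2}A^2+\sigma^2I)^{-1/2}\preceq\chi B^{-1}.$$

The eigenvalues of $B^{1/2}H_kB^{1/2}$ therefore lie in $[0,\chi]$, and so $H_kBH_k\preceq\chi H_k$. This gives the second inequality. The third follows from $\mu_m\|d_k\|^2\le d_k^TBd_k$.

For $\sigma>0$, we have $\|H_k\|\le\operatorname{tr}H_k=\psi(\tau_k)\le1/(2\sigma)$. ■

In exact arithmetic $\chi=1$. If we know only that $\|a_j\|=\|Ap_j\|$ for all $j$, then $\chi\le\sqrt k$. The theorem assumes that (8) itself is evaluated exactly.

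## 5 APPLICATION OF ALGORITHM CR_ABS WITHIN OPTIMIZATION

We return to exact arithmetic. In its first $k$ steps the algorithm multiplies $A$ by $b,w_1,\dots,w_{k-1}$, which form a basis of $\mathcal K_k$. The Hessians compatible with these products are

$$\mathcal A_k=\{A'=A'^T:\ A'z=Az\ \text{ for all }z\in\mathcal K_k\}.$$

For $A'\in\mathcal A_k$, define $B'$ and $m_{A'}$ as in (4), with the same $b$ and $\sigma$. The decrease that the products *guarantee* for a vector $d$ is $\inf_{A'\in\mathcal A_k}m_{A'}(d)$.

**THEOREM 5.1** *Let $A$ be symmetric and $b\ne0$. Assume that $\sigma>0$, or that $\sigma=0$ and $A$ is nonsingular. Put $\gamma=(\mu_M-\mu_m)/(\mu_M+\mu_m)$. The following hold for every $k=1,\dots,\ell$.*

(a) *The direction $d_k$ satisfies*

$$d_k^TBd_k\le b^Td_k,\qquad b^Td_k\ge\frac{\|b\|^2}{2\mu_M},\qquad\|d_k\|\le\frac{\|b\|}{\mu_m}.$$

(b) *Its angle with $B^{-1}b$ satisfies*

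$$\cos^2\Theta(d_k)\ge\frac{b^Td_k}{b^TB^{-1}b}\ge\frac12\,(1-4\gamma^k).\tag{19}$$

*If $k=\ell$ or $\sigma\tau_k\ge1$, the last member can be replaced by $1/2$, so that $\Theta(d_k)\le45^\circ$.*

(c) *No vector has a guaranteed decrease larger than twice that of $d_k$. More precisely,*

$$\inf_{A'\in\mathcal A_k}m_{A'}(d_k)\ \ge\ \frac12\,b^Td_k\ \ge\ \frac12\inf_{A'\in\mathcal A_k}\ \sup_{d\in\mathbb R^n}m_{A'}(d).\tag{20}$$

*Proof* (a) This is Theorem 4.1 with $\chi=1$.

(b) The first inequality follows from (5) and (a). For the second, recall the classical CG estimate [19, Section 6.11]. If $M$ is positive definite with condition number at most $\kappa^2$, then $\operatorname{span}\{b,Mb,\dots,M^{i-1}b\}$ contains a vector $z$ with

$$\|M^{-1}b-z\|_M\le2\left(\frac{\kappa-1}{\kappa+1}\right)^i\|M^{-1}b\|_M.$$

Take $M=M_{s_t}$, $\kappa=\mu_M/\mu_m$ and $i=\lceil k/2\rceil$. Then $z\in\mathcal K_k$, and Theorem 3.3(c) gives

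$$b^TG_k(s_t)b\ge(1-4\gamma^k)\,b^TM_{s_t}^{-1}b.$$

If $k=\ell$, the factor $1-4\gamma^k$ can be dropped, because $\mathcal K_\ell$ is invariant and hence contains $M_{s_t}^{-1}b$. If $\sigma\tau_k\ge1$, it can be dropped by (16), because $s_t\le\tau_k$ for all $t$. Integration by means of (11) proves (b).

(c) The first $k$ steps of the algorithm are the same for all $A'\in\mathcal A_k$. Hence (a) gives $m_{A'}(d_k)\ge\frac12b^Td_k$ whenever $B'$ is positive definite. If $\sigma=0$ and $A'$ is singular, consider $(1-\delta)A'+\delta A\in\mathcal A_k$. Its determinant is a nonzero polynomial in $\delta$, so the same inequality follows by continuity as $\delta\to0$. This proves the first half of (20).

For the second half, diagonalization of $B'$ gives

$$\sup_dm_{A'}(d)=\frac1\pi\int_0^\infty b^T(A'^2+s_t^{-2}I)^{-1}b\,dt,\tag{21}$$

where both sides may be $+\infty$. If $k=\ell$, choose $A'=A$ and use (b).

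Let $k<\ell$, so that step $k$ is regular and $r_k\ne0$. We construct a compatible Hessian whose Newton equation has a solution of norm close to $\xi_k$. Put

$$u_\delta=W_kQ_k^Tb+\delta r_k,\qquad c=b-Au_\delta.$$

(The vector $u_0$ is the SYMMLQ iterate [16].) From $Q_k^TA=W_k^T$ and $W_k^Tr_k=0$ we obtain

$$c\perp\mathcal K_k,\qquad\|u_\delta\|^2=\xi_k^2+\delta^2\rho_k^2.$$

The vectors $u_0$ and $r_k$ cannot both belong to $\mathcal K_k$, since otherwise $0=r_k^T(b-Au_0)=\rho_k^2$. Thus the component $v$ of $u_\delta$ orthogonal to $\mathcal K_k$ is nonzero for all but at most one $\delta$. For such $\delta$, use Powell's symmetric secant formula to define

$$A'=A+\frac{cv^T+vc^T}{\|v\|^2}-\frac{(c^Tv)\,vv^T}{\|v\|^4}.$$

The correction vanishes on $\mathcal K_k$ and maps $v$ to $c$. Hence $A'\in\mathcal A_k$ and $A'u_\delta=b$.

Now apply (15) to $A'$ and $b$. For $s\le\tau_k$, use the vector $x\in\mathcal K_k$ of Theorem 3.3(a), for which $A'x=Ax$. For $s>\tau_k$, use $x=u_\delta$ and Theorem 3.3(b). We find

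$$b^T(A'^2+s^{-2}I)^{-1}b\le\begin{cases}b^TG_k(s)b,&s\le\tau_k,\\ b^TG_k(s)b+\delta^2\rho_k^2,&s>\tau_k.\end{cases}$$

The set of $t>0$ with $s_t>\tau_k$ has length at most $1/\tau_k$. By (11) and (21),

$$\sup_dm_{A'}(d)\le b^Td_k+\frac{\delta^2\rho_k^2}{\pi\tau_k}.$$

Letting $\delta\to0$ completes the proof. ■

The condition $\sigma\tau_k\ge1$ is a computable certificate for the $45^\circ$ bound. Once it holds, $d_k$ no longer changes.

For fast local convergence, the search direction should also approach Newton's direction near a nondegenerate minimizer. As in algorithm TN_Plan of [9], we make a final choice among a gradient step, a modified direction and the iterate of the linear solver. Here the choice needs no tolerances.

**Algorithm TN_Abs**

**Step 1:** Run CR_Abs on (2), and interrupt it after any step $k\ge1$.

**Step 2:** Set $d^G=(\|b\|/\|Bb\|)\,b$, where $\|Bb\|^2=\|a_1\|^2+\sigma^2\|b\|^2$.

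**Step 3:** Give the vectors $d^G$, $d_k$, $x_k$ the respective scores

$$b^Td^G,\qquad b^Td_k,\qquad b^Tx_k-\frac\sigma2\|x_k\|^2,$$

and return a vector $\tilde d$ of highest score.

**THEOREM 5.2** *Under the assumptions of Theorem 5.1, for every truncation index $k$,*

$$b^T\tilde d\ge\max\left\{b^Td_k,\frac{\|b\|^2}{\mu_M}\right\},\qquad\tilde d^TB\tilde d\le2b^T\tilde d,\qquad\|\tilde d\|\le\min\left\{\frac1{\lambda_m},\frac2{\mu_m}\right\}\|b\|,\tag{22}$$

*where $1/0=\infty$. If $A$ is positive definite and $x^*=A^{-1}b$, then*

$$\|\tilde d-x^*\|^2\le\frac1{\lambda_m}\left(2\lambda_M\frac{\|r_k\|}{\|b\|}+\frac\sigma2\right)\|x^*\|^2.\tag{23}$$

*Proof* By the Cauchy–Schwarz inequality,

$$(d^G)^TBd^G\le\|b\|^3/\|Bb\|=b^Td^G.$$

Moreover $b^Td^G\ge\|b\|^2/\mu_M$, which gives the first relation in (22). If $\tilde d$ is $d^G$ or $d_k$, then $\tilde d^TB\tilde d\le b^T\tilde d$. Hence $\|\tilde d\|\le\|b\|/\mu_m$, and (22) holds.

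To treat $x_k$, let $c=Ax_k$. By Theorem 3.1(b), $\|c-Ax\|\le\|b-Ax\|$ for all $x\in\mathcal K_k$. Apply (15) with the vector of Theorem 3.3(a) if $s\le\tau_k$. If $s>\tau_k$, apply it with $x=x_k$ and use $\|x_k\|\le\xi_k$. In both cases $c^TM_s^{-1}c\le b^TG_k(s)b$, so (11) gives $c^TB^{-1}c\le2b^Td_k$. Since $B=AB^{-1}A+\sigma^2B^{-1}$,

$$x_k^TBx_k\le2b^Td_k+\sigma\|x_k\|^2.$$

If $x_k$ has the highest score, the right-hand side is at most $2b^Tx_k$. This implies $\|x_k\|\le2\|b\|/\mu_m$, and (14) completes the proof of (22).

Now let $A$ be positive definite. If $\tilde d=x_k$, then by (14)

$$\|\tilde d-x^*\|_A^2=r_k^T(x^*-x_k)\le2\rho_k\|x^*\|.$$

Otherwise $\tilde d^TA\tilde d\le\tilde d^TB\tilde d\le b^T\tilde d$, and comparison of the scores gives

$$\|\tilde d-x^*\|_A^2\le b^Tx^*-b^T\tilde d\le r_k^Tx^*+\frac\sigma2\|x_k\|^2\le\rho_k\|x^*\|+\frac\sigma2\|x^*\|^2.$$

Together with $\|b\|\le\lambda_M\|x^*\|$, these bounds yield (23). ■

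For $\sigma=0$, relation (22) replaces the constants (6) by

$$C_1=1/\lambda_M,\qquad C_2=1/\lambda_m.$$

Also, (23) shows that $\tilde d=A^{-1}b$ at termination when $A$ is positive definite. No scheme with the latter property admits better constants, as one sees by taking $b$ to be an extreme eigenvector.

These two constants could also be obtained by simply falling back on a scaled gradient. The role of $d_k$ is to retain the curvature information as well. Indeed, (22) gives $\Theta(\tilde d)\le60^\circ$ at termination, and $m_A(\tilde d/2)\ge\frac14b^Td_k$ at every step.

**COROLLARY 5.3** *Let $f$ be twice continuously differentiable, with $\{y:f(y)\le f(y_0)\}$ compact. Compute $\tilde d_h$ by TN_Abs with $\sigma=\|\nabla f(y_h)\|^{1/2}$ and arbitrary truncation. Use Armijo backtracking from the unit step, with sufficient decrease parameter in $(0,1/2)$. Suppose that no iterate is stationary.*

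*Then (3) holds with $\nu_1=2$ and $\nu_2=1/2$, and every limit point is stationary. If, in addition, $y_h\to y^*$, the matrix $\nabla^2f(y^*)$ is positive definite, and the relative residuals $\|r_k\|/\|b\|$ at truncation tend to zero, then the convergence is superlinear.*

*Proof* The iterates stay in the level set, where $\mu_M$ is bounded. Since $\mu_m\ge\|b\|^{1/2}$, relation (22) gives (3). Limit points of an Armijo method with gradient related directions are stationary [2, Proposition 1.2.1].

Under the additional assumptions $\sigma\to0$. By (23) and the continuity of the Hessian,

$$\|\tilde d_h+\nabla^2f(y^*)^{-1}\nabla f(y_h)\|=o(\|\nabla f(y_h)\|).$$

For the stated linesearch and a sequence converging to a stationary point with positive definite Hessian, this condition implies superlinear convergence [2, Proposition 1.3.2]. ■

## 6 COMPARISON WITH EARLIER DIRECTIONS

### 6.1 Two-Dimensional Examples

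Let

$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad b=e_1,$$

so that $\lambda_m=\lambda_M=1$. Algorithm CG_Plan of [9] performs a single planar step. The direction defined in [9, Eqs. (25)–(26)] is then a multiple of $b$, with coefficient proportional to $(Ab)^TA(Ab)=0$. It vanishes, contrary to [9, Theorem 5.1]. The proof there uses $|u^TAu|\ge\lambda_m$ for a unit vector $u$, which can fail for indefinite $A$.

For the same data and $\sigma>0$, the one-step Lanczos approximation of $B^{-1}b$ is $b/\sigma$. This is unbounded as $\sigma\to0$, whereas Theorem 5.1(a) gives $\|d_k\|\le1$.

Next let $A=\operatorname{diag}(-1,\delta)$ with $0<\delta<1$, and take $b=(1,1)^T$ and $\sigma=0$. As $b^TAb<0$, a method that stops at the first direction of negative curvature returns a multiple of $b$. Here $\cos^2\Theta(b)=4\delta/(1+\delta)^2$, which tends to zero with $\delta$.

### 6.2 Reversal of the CG Steps

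Let $d^S$ be the sum of all the CG steps for (2), started at zero, with the steps of negative curvature reversed. This is the direction of [9, Theorem 5.1] when no planar step occurs, and it goes back to [11].

**THEOREM 6.1** *Let $n\ge5$ be odd, $b=e_1$ and $\sigma=0$. There are two nonsingular symmetric tridiagonal matrices of order $n$ for which CG performs $n$ steps, and all its directions $p$ satisfy $|p^TAp|>\frac12\lambda_m\|p\|^2$. For the first matrix,*

$$\frac{\lambda_M}{\lambda_m}\ge n,\qquad\|d^S\|\ge\frac{\lambda_M}{36\lambda_m^2}\,\|b\|.$$

*For the second, $\cos^2\Theta(d^S)\le11/n$.*

*Proof* The matrices are constructed in the Appendix. ■

The pivot thresholds prescribed in [9, Eq. (21)] are at most $\lambda_m/2$, so they trigger no planar step on these matrices. With those thresholds, no change to the planar step can give a bound $\|d\|\le C\|b\|/\lambda_m$ with an absolute constant $C$, or keep $\Theta$ away from $90^\circ$.

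## 7 CONCLUSIONS AND PERSPECTIVES

Adding one scalar and one vector update to the conjugate residual method yields gradient related directions at every truncation. In exact arithmetic, these directions secure at least half of the best decrease of the model (4) that the computed products can guarantee, independently of dimension, inertia and conditioning. For $\sigma>0$, Euclidean descent and length bounds survive both singularity of the Hessian and loss of conjugacy.

We do not know the best constant that can replace $1/2$ in the bound $b^Td_\ell\ge\frac12b^TB^{-1}b$. The case $A=I$, $\sigma=0$ shows that it is at most $2/\pi$ when $\sigma=0$. The effect of rounding errors on parts (b) and (c) of Theorem 5.1 remains to be studied, as does the numerical performance of the method.

## A APPENDIX

We construct the matrices of Theorem 6.1. Let $g_1=g_n=1$ and $g_i=n^{-1/2}$ for $1<i<n$. Let $\omega_j=(-1)^{j-1}$ for $j<n$, and $\omega_n=\Lambda\in\{1,n\}$. Define

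$$u_j=\sum_{i\le j}g_ie_i,\qquad U=(u_1\cdots u_n),\qquad A^{-1}=\sum_{j=1}^n\omega_ju_ju_j^T.$$

Row $j<n$ of $U^{-1}$ is $(e_j/g_j-e_{j+1}/g_{j+1})^T$, and its last row is $e_n^T$. Hence

$$A=U^{-T}\operatorname{diag}(1/\omega_j)\,U^{-1}$$

is tridiagonal, with nonzero off-diagonal entries $-1/(\omega_jg_jg_{j+1})$. It follows that $\mathcal K_j=\operatorname{span}\{u_1,\dots,u_j\}$.

Since $U^TAU=\operatorname{diag}(1/\omega_j)$ and $u_j^Tb=1$, the $j$th CG direction is a multiple of $u_j$, and the $j$th step is $\omega_ju_j$. Therefore

$$d^S=\sum_{j=1}^n|\omega_j|u_j.$$

We have $\|u_j\|^2\le\|u_n\|^2<3$ and $1/\lambda_m\ge\|A^{-1}e_n\|=\Lambda\|u_n\|\ge1$. Thus

$$\frac{|u_j^TAu_j|}{\|u_j\|^2}\ge\frac1{\Lambda\|u_n\|^2}\ge\frac{\lambda_m}{\|u_n\|}>\frac{\lambda_m}2.$$

Moreover $n=|A_{23}|\le\lambda_M\le\|U^{-1}\|^2\le4n$. As $\lambda_m\le1$, we get $\lambda_M/\lambda_m\ge n$.

*First matrix: $\Lambda=1$.* As $n$ is odd, all the $\omega_j$ alternate in sign. Hence

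$$|(A^{-1})_{il}|=g_ig_l\Big|\sum_{j\ge\max\{i,l\}}\omega_j\Big|\le g_ig_l,$$

and $1/\lambda_m\le\|A^{-1}\|_F\le\sum_ig_i^2<3$. Consequently

$$\|d^S\|\ge b^Td^S=n\ge\frac{\lambda_M}{36\lambda_m^2}.$$

*Second matrix: $\Lambda=n$.* Here $b^Td^S=2n-1$ and $b^TB^{-1}b\ge b^TA^{-1}b=n$. Let $z=e_1-e_n$, so that $z^Tu_j=1$ for $j<n$ and $z^Tu_n=0$. Then

$$z^Td^S=n-1,\qquad A^{-1}z=\sum_{j<n}\omega_ju_j.$$

The $i$th entry of the last vector has modulus at most $g_i$ for $i<n$, and its $n$th entry is zero. Thus $\|B^{-1}z\|=\|A^{-1}z\|\le\sqrt2$, and $z^TB^{-1}z\le2$. By the Cauchy–Schwarz inequality,

$$(d^S)^TBd^S\ge\frac{(z^Td^S)^2}{z^TB^{-1}z}\ge\frac{(n-1)^2}2.$$

Substitution in (5) gives, for $n\ge5$,

$$\cos^2\Theta(d^S)\le\frac{2(2n-1)^2}{n(n-1)^2}\le\frac{11}n.\qquad■$$
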